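# Meta-Learning Without Negative Transfer: The Price of Never Losing to Per-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive bias acquired from earlier tasks can mislead the learner on a new one. PAC-Bayesian theory shows that meta-learning improves an upper bound on the error, but this does not exclude such negative transfer. We prove that, in regression with Gaussian noise, negative transfer can be removed from *any* meta-learner, and we determine the cost. Every learner has a safe version that is no worse than least squares on any task and nearly as good as the original on every task. For effective dimension $D$ and signal level $\tau^2$, the relative cost is exponentially small in $D/\tau^4$ while $\tau^2\le\sqrt D$, and of order $D^{-1/2}\log(2+\tau^2/\sqrt D)$ beyond. A lower bound based on random codes matches both regimes. If safety is required on average in each task environment, the cost vanishes with the number of tasks. This yields a meta-learner that never loses to per-task learning and converges to the Bayes error. Finally, we treat arbitrary per-task baselines and show that per-task James–Stein estimation can be dominated in the same way.

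**Keywords:** Meta-Learning, Negative Transfer, Learning Theory, Stein's Phenomenon, Empirical Bayes

## 1. Introduction

Meta-learning uses related tasks to acquire a prior for future ones (Baxter, 2000). Whoever deploys it accepts a risk. The training tasks may be too few, the family of priors may be misspecified, or the new task may be unlike its predecessors. In each case, the learned prior can do worse than ignoring the other tasks. A basic question is therefore *whether the benefits of meta-learning can be had without this risk*.

Rothfuss et al. (2023) approach this question by comparing their PAC-optimal hyper-posterior (PACOH) with per-task learning. They prove that its generalization bound is never larger, and point out that this does not order the true errors. An ordering of true errors is harder to obtain. It leaves no room for an estimation term, however small, and it must hold in environments where there is almost nothing to gain.

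We settle the question for regression with Gaussian noise and a full-rank design. First, we show that every learner has a *safe version*, whose error is at most that of least squares on every task and exceeds the original error only by a small price. No structure is required of the original learner. It may be the output of PACOH, a neural process, or a discontinuous rule. Second, we prove a matching lower bound, which reveals a *phase transition* in the price. For Bayesian learners, we also give a safe version in closed form.

Applying these results to all tasks jointly, we obtain meta-learners that are safe in every environment and compete with the best prior. We then extend the analysis to other baselines. A case study on linear regression covers the per-task learner of Rothfuss et al. as well as adaptive shrinkage.

## 2. Related work

### 2.1 Meta-Learning

PAC-Bayesian analyses bound the transfer error by an empirical term and complexity terms (Pentina and Lampert, 2014; Amit and Meir, 2018; Rothfuss et al., 2023). Riou et al. (2023) obtain fast rates in the number of tasks, and Huggins and Tenenbaum (2015) study the regret of hierarchical priors. Comparisons with per-task learning in these works are between upper bounds. Hanneke and Kpotufe (2020) and Hanneke and Xu (2026) prove limits on adaptation in multi-task classification. We compare true errors, at every finite sample size.

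### 2.2 Decision Theory

Least squares can be improved uniformly in three or more dimensions (James and Stein, 1961; Bock, 1975). Brown (1971) related this to Dirichlet energies, and Stein (1981) to superharmonic functions. We use both connections.

Minimizing a Bayes risk subject to a bound on the maximum risk is the restricted Bayes problem of Hodges and Lehmann (1952); see also Efron and Morris (1971). Bickel (1983) treated it through Fisher information. Berger (1982) showed that Stein's effect makes the restriction cheap for Gaussian priors, and George (1986) constructed safe estimators that shrink towards several targets. These results concern particular priors or targets. Ours hold for every prior and every estimator, and identify the worst-case price.

Nonparametric empirical Bayes methods approach the Bayes risk (Robbins, 1956; Jiang and Zhang, 2009). Their regret bounds do not imply domination of least squares.

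### 2.3 Connections to aggregation and coding

Estimators can be combined without sample splitting when they are projections (Leung and Barron, 2006), affine (Dalalyan and Salmon, 2012) or Lipschitz (Bellec and Zhang, 2021). We need no such assumption. Protecting one baseline while competing with other experts is a theme in online learning (Even-Dar et al., 2008; Sani et al., 2014), where the experts' losses are observed. Our lower bound uses soft covering (Han and Verdú, 1993; Hayashi, 2006) and the abrupt change in the estimation error of random codes at capacity (Merhav et al., 2010).

## 3. Background

### 3.1 Preliminaries and Notation

A task is a vector $\theta\in\mathbb R^d$. Its dataset consists of a design $X\in\mathbb R^{m\times d}$ of rank $d$ and labels $y\sim\mathcal N(X\theta,\sigma^2I)$, with $\sigma$ known. Test inputs have a known second-moment matrix $\Sigma\succ0$. A *learner* $A$ maps the dataset to a possibly random weight vector. Its error is
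$$\mathcal E(A,\theta)=\mathbb E\,(A(y)-\theta)^\top\Sigma\,(A(y)-\theta).$$
Up to an affine transformation, this is the Gibbs error under the Gaussian negative log-likelihood. The choice $X=I_m$, $\Sigma=I_m/m$ covers estimating an arbitrary function at the training inputs, for instance with a Gaussian process or a neural network.

Least squares has covariance $V=\sigma^2(X^\top X)^{-1}$ and the constant error $\mathcal E_0=\operatorname{tr}(\Sigma V)$, which is minimax optimal. Fix any centre $\theta_0$. We define the *effective dimension* and the *signal level* as
$$D=\frac{\mathcal E_0}{\lambda_{\max}(\Sigma V)},\qquad \tau_\theta^2=1+\frac{(\theta-\theta_0)^\top\Sigma(\theta-\theta_0)}{\mathcal E_0}.$$
Throughout, $c$ and $C$ are positive universal constants whose values may change. Learners are assumed to have finite error for all task parameters.

### 3.2 Meta-Learning and Safety

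An *environment* $\mathcal T$ is an arbitrary distribution of $\theta$, and $\tau_{\mathcal T}^2=\mathbb E_{\mathcal T}\tau_\theta^2$. A *meta-learner* $M$ maps $n$ datasets to a learner. Its *transfer error* $\mathcal L(M,\mathcal T)$ is the expected error of that learner when the $n$ training tasks and the target task are drawn i.i.d. from $\mathcal T$. The smallest possible value is the *Bayes error* $\mathcal L^*(\mathcal T)$, attained by the posterior mean under $\mathcal T$. To simplify notation, all tasks share the design $X$.

**Definition (Safety).** A learner $A$ is *task-safe* if $\mathcal E(A,\theta)\le\mathcal E_0$ for all $\theta$. A meta-learner $M$ is *environment-safe* if $\mathcal L(M,\mathcal T)\le\mathcal E_0$ for all $\mathcal T$.

A meta-learner that always outputs task-safe learners is environment-safe. It also protects target tasks that do not come from the training environment.

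## 4. The Price of Safety

In this section, we state the main upper and lower bounds. All proofs are in Appendix A. Both bounds are expressed through the increasing function
$$\psi_c(x)=e^{-c/x^2}\log(2+x),\qquad x>0 .$$

### 4.1 Every learner has a safe version

**Theorem 1.** *For every learner $A$ there is a learner $A^\circ$ such that, for all $\theta\in\mathbb R^d$,*
$$\mathcal E(A^\circ,\theta)\le\min\left\{\mathcal E_0,\;\;\mathcal E(A,\theta)+\frac{C\,\mathcal E_0}{\sqrt D}\,\psi_c\!\left(\frac{\tau_\theta^2}{\sqrt D}\right)\right\}.\tag{1}$$

The first entry of the minimum has no slack. We can apply the theorem to the output of any meta-learner, conditionally on its training data. The result then never loses to least squares, however few or misleading the training tasks were. The centre $\theta_0$ may also be learned from these tasks.

The price depends on two factors:

- **Effective dimension.** Since $\psi_c(x)\le Cx$, the relative price is at most $C\tau_\theta^2/D$. At a fixed signal level, it is exponentially small in $D$.
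- **Signal level.** The relative price reaches order $D^{-1/2}$ at $\tau_\theta^2=\sqrt D$ and then grows only logarithmically.

By duality, (1) follows from a property of Gaussian mixtures: adding mass to the mixing measure can barely decrease the total Fisher information. We prove this by combining an exact identity with Hardy's inequality.

### 4.2 A matching lower bound

**Theorem 2.** *Let $\Sigma V$ be a multiple of the identity, so that $D=d$. For all $d\ge C$ and $\tau\ge C$ there is an environment $\mathcal T$, supported on finitely many tasks with $\tau_\theta\le\tau$, in which every task-safe learner $A^\circ$ satisfies*
$$\mathbb E_{\theta\sim\mathcal T}\,\mathcal E(A^\circ,\theta)\ge\mathcal L^*(\mathcal T)+c\,\mathcal E_0\min\left\{1,\;\frac1{\sqrt d}\,\psi_C\!\left(\frac{\tau^2}{\sqrt d}\right)\right\}.$$

The price in (1) never needs to exceed $\mathcal E_0$. Hence Theorem 1 is optimal up to the leading constant and the constant in the exponent. The lower bound applies to learners that know $\mathcal T$, so additional training tasks cannot remove it.

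### 4.3 A closed form for Bayesian learners

Theorem 1 is an existence result. If we only ask for closeness on average under a given prior, we can write the safe learner down. We use the coordinates $V^{-1/2}(\theta-\theta_0)$, in which the least-squares estimate $Y$ has identity covariance and the loss matrix is $\Lambda\propto V^{1/2}\Sigma V^{1/2}$. Let $\Delta=\operatorname{tr}(\Lambda\nabla^2)$ and $t_\pm=\max\{\pm t,0\}$.

**Proposition 3 (Safe posterior mean).** *Let $D\ge3$, let $P$ be a compactly supported prior, and let $u^2$ be the marginal likelihood of $Y$ under $P$. Define*
$$A^\circ=Y+2\nabla\log U(Y),\qquad U(y)=\int\big((y-y')^\top\Lambda^{-1}(y-y')\big)^{1-d/2}\,(\Delta u(y'))_-\,dy'.$$
*Then $A^\circ$ is task-safe, and*
$$\mathbb E_P\,\mathcal E(A^\circ,\theta)\le\mathcal L^*(P)+\frac{C\mathcal E_0}{D}\,\mathbb E_P\big[\tau_\theta^2e^{-cD/\tau_\theta^4}\big].$$

The ordinary posterior mean is $Y+2\nabla\log u(Y)$. The modification thus replaces the square root of the marginal likelihood by a superharmonic majorant, up to normalization.

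## 5. Meta-Learning vs. Per-Task Learning

### 5.1 Safety in every environment

The target task and the $n$ training tasks together form one regression problem of effective dimension $N=(n+1)D$. Applying Theorem 1 to this problem makes the price vanish with $n$.

**Corollary 4.** *For every meta-learner $M$ there is an environment-safe meta-learner $M^\circ$ such that, for all $\mathcal T$,*
$$\mathcal L(M^\circ,\mathcal T)\le\mathcal L(M,\mathcal T)+C\mathcal E_0\,\tau_{\mathcal T}^2/N .$$
*If $\tau_\theta\le\tau$ almost surely, the last term can be replaced by $C\mathcal E_0N^{-1/2}\psi_c(\tau^2/\sqrt N)$.*

In a bounded environment, the cost of safety is therefore exponentially small in the number of tasks. We can combine this with a selection among priors, which needs neither held-out data nor assumptions on the base learner.

**Proposition 5.** *Let $A_1,A_2,\dots$ be learners, for instance one base learner with different priors, and let $\mathcal P$ be a hyper-prior on their indices. There is a learner $A$ such that, for all $\theta$,*
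$$\mathcal E(A,\theta)\le\inf_k\Big\{\mathcal E(A_k,\theta)+\frac{C\mathcal E_0}{\sqrt D}\log\frac{e}{\mathcal P(k)}\Big\}.$$

**Corollary 6.** *In this setting, there is an environment-safe meta-learner $M^\circ$ with*
$$\mathcal L(M^\circ,\mathcal T)\le\inf_k\Big\{\mathcal L(A_k,\mathcal T)+\frac{C\mathcal E_0}{\sqrt N}\log\frac e{\mathcal P(k)}\Big\}+\frac{C\mathcal E_0\tau_{\mathcal T}^2}{N}\quad\text{for all }\mathcal T.$$
*For a suitable family $(A_k)$, we have $\mathcal L(M^\circ,\mathcal T)\to\mathcal L^*(\mathcal T)$ as $n\to\infty$ in every environment with a finite second moment.*

### 5.2 Arbitrary baselines

Some baselines cannot be dominated. Ridge regression, for example, is the unique optimal rule in the environment equal to its Gaussian prior. Since all data distributions have the same null sets, a meta-learner that never loses to ridge regression must coincide with it. A very small allowance removes this obstruction.

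**Theorem 7.** *Let $A_0$ and $A$ be any learners, $\varepsilon\in(0,1]$ and $\kappa\in[0,2]$. There is a learner $A^\circ$ such that, for all $\theta$,*
$$\mathcal E(A^\circ,\theta)\le\min\left\{\mathcal E(A_0,\theta)+\frac{\mathcal E_0}{\sqrt D}\frac{\varepsilon}{\tau_\theta^{\kappa}},\;\;\mathcal E(A,\theta)+\frac{C\mathcal E_0}{\sqrt D}\log\frac{2\tau_\theta^{\kappa}}{\varepsilon}\right\}.$$
*Conversely, let $\kappa=0$, $D=d\ge C$, $\varepsilon\le c$, and let $A_0$ be least squares. Then for some $A$, every learner obeying the first bound loses at least $c\,\mathcal E_0\min\{1,d^{-1/2}\log(1/\varepsilon)\}$ to $A$ on some task.*

The allowance enters the price only logarithmically. Hence, if a baseline can be improved by even a tiny margin of this form, we can spend the margin to compete with any other learner and still never lose to the baseline.

## 6. Case Study: Linear Regression

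We now take $X^\top X=m\Sigma$. Then $\mathcal E_0=\sigma^2d/m$, $D=d$ and $\tau_\theta^2=1+m\cdot\mathrm{snr}/d$, where $\mathrm{snr}=(\theta-\theta_0)^\top\Sigma(\theta-\theta_0)/\sigma^2$.

**Least squares.** By Theorems 1 and 2, the transition in the price of task-safety occurs at $m\cdot\mathrm{snr}\asymp d^{3/2}$. Negative transfer is a real risk here. If only the mean of a Gaussian prior is meta-learned, as in the case study of Rothfuss et al. (2023), the base learner shrinks by a fixed amount. Its transfer error is then unbounded over environments, whichever hyper-posterior is used.

**Priors sampled from the hyper-prior.** The per-task learner of Rothfuss et al. draws a prior mean from a Gaussian hyper-prior and then samples from the Gibbs posterior. Its error equals that of its mean prediction plus a constant variance $v_0>0$. We apply Theorem 7 with this mean prediction as $A_0$, with $\kappa=0$, and with $\varepsilon=\min\{1,v_0\sqrt d/\mathcal E_0\}$. The result is no worse than their per-task learner on any task, and it nearly matches any given meta-learned learner.

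**Adaptive shrinkage.** A stronger baseline tunes its regularization on each task. For $d\ge3$, the James–Stein learner $A_{\rm JS}=(1-(d-2)/|Y|^2)Y$ does this, and it already dominates least squares. A single additional task lets us dominate it in turn.

**Corollary 8.** *Let $d\ge3$ and $n\ge1$. For every meta-learner $M$ there is a meta-learner $M^\circ$ such that, for all $\mathcal T$,*
$$\mathcal L(M^\circ,\mathcal T)\le\min\left\{\mathcal L(A_{\rm JS},\mathcal T),\;\;\mathcal L(M,\mathcal T)+\frac{C\mathcal E_0\log(2d\,\tau_{\mathcal T}^2)}{\sqrt{(n+1)d}}\right\}.$$

## 7. Summary and Critical Discussion

In Gaussian regression, every meta-learner has a version without negative transfer that keeps nearly all of its gains. We determined the price of protecting every individual task, and showed that the price of protecting every environment vanishes with the number of tasks.

The results have limitations. They are statistical: we give no efficient algorithm, and the closed form in Proposition 3 involves a high-dimensional integral. The constants are not optimized, and the lower bounds concern task-safety only. The proofs use Gaussian noise of known variance. They also require the target dataset to identify every direction that affects the error, so they do not cover prediction at new inputs when $m<d$. Whether a similar theory holds in that regime, or for classification, remains open.

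## Appendix A. Proofs and Derivations

### A.1 Canonical form and classical tools

The least-squares estimate is sufficient. By Jensen's inequality, we may replace any learner by its conditional mean given this estimate. In the coordinates of Section 4.3, we then observe $Y=\theta+z$ with $z\sim\mathcal N(0,I)$.

Normalize $\Lambda$ to have largest eigenvalue $1$, so that its trace is $D$. Write $\langle a,b\rangle=a^\top\Lambda b$ and $\|a\|^2=\langle a,a\rangle$. Errors equal $\mathcal E_0/D$ times the risk
$$R(\delta,\theta)=\mathbb E_\theta\|\delta(Y)-\theta\|^2 .$$
Least squares has risk $D$, and $\tau_\theta^2=1+\|\theta\|^2/D$. Define
$$\zeta=\|z\|^2-D,\qquad\rho(y)=\|y\|^2+D .$$
The standard bound $\mathbb Ee^{t\zeta}\le e^{2t^2D}$ for $|t|\le1/4$ gives
$$\Pr(|\zeta|>\ell)\le2e^{-\ell^2/(8D)}\qquad(0\le\ell\le D).\tag{2}$$
It also shows that each moment of $\zeta/\sqrt D$, $\|z\|^2/D$ and $\rho(Y)/(D\tau_\theta^2)$ is bounded by a universal constant.

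For a finite measure $\pi$ of mass $|\pi|$, write $\mathbb E_\pi=\int\mathbb E_\theta[\cdot]\,d\pi$, without normalization. Let $p_\pi$ be the density of $\pi*\mathcal N(0,I)$ and $s_\pi=\nabla\log p_\pi$. Differentiating the Gaussian density gives
$$s_\pi(Y)=-\mathbb E_\pi[z\mid Y],\qquad \frac{\Delta p_\pi}{p_\pi}(Y)=\mathbb E_\pi[\zeta\mid Y].\tag{3}$$
Hence the Bayes risk $B(\pi)=\inf_\delta\int R(\delta,\theta)\,d\pi$ satisfies Brown's identity,
$$B(\pi)=D|\pi|-J(\pi),\qquad J(\pi)=\int\|s_\pi\|^2p_\pi=-\int\log p_\pi\,\Delta p_\pi.\tag{4}$$
Except in A.4, we integrate by parts only against finite Gaussian mixtures, so there are no boundary terms.

**Lemma 9 (Minimax principle).** *Let $b:\mathbb R^d\to[0,\infty)$. If $B(\Pi)\le\int b\,d\Pi$ for every finitely supported probability measure $\Pi$, then some estimator satisfies $R(\delta,\theta)\le b(\theta)$ for all $\theta$.*

*Proof.* For $\eta>0$, consider the sets $K_{\theta,\eta}=\{\delta:R(\delta,\theta)\le b(\theta)+\eta\}$ in $L^2(\mathcal N(0,I);\mathbb R^d)$. They are convex and, by Fatou's lemma, closed. So they are weakly closed, and the bounded set $K_{0,1}$ is weakly compact. It therefore suffices to show that finitely many of them intersect.

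Fix $\theta_1,\dots,\theta_k$, including $0$, and fix $\eta$. The vectors in $\mathbb R^k$ that dominate some risk vector $(R(\delta,\theta_j))_j$ form a convex, upward closed set. If this set missed $(b(\theta_j)+\eta)_j$, separation would give a probability measure $\Pi$ with $\int R(\delta,\theta)\,d\Pi\ge\int b\,d\Pi+\eta$ for all bounded $\delta$. The posterior mean under $\Pi$ is bounded, which contradicts the assumption. $\square$

Everywhere finite risk functions are continuous, so the final risk bounds below are upper semicontinuous in $\theta$. It is then enough to impose them on a countable dense set. The measurable selection theorem thus lets us choose $\delta$ measurably in any data on which we condition.

For $D\ge3$, define $a(y)=(D-2)y/\rho(y)$ and $H(y)=(D-2)^2/\rho(y)$.

**Lemma 10 (Hardy's inequality).** *If $g\in C^1$ and $g=O(|y|^{2-d})$, then $\int Hg^2\le4\int\|\nabla g\|^2$.*

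*Proof.* We have $\|a\|^2\le H$ and
$$\operatorname{div}(\Lambda a)=(D-2)\big(D/\rho-2y^\top\Lambda^2y/\rho^2\big)\ge H.$$
Integrating by parts,
$$0\le\int\|2\nabla g+ga\|^2=4\int\|\nabla g\|^2-\int g^2\big(2\operatorname{div}(\Lambda a)-\|a\|^2\big).\qquad\square$$

### A.2 Proof of Theorem 1

If $D<3$, least squares satisfies (1) for a large enough $C$. So assume $D\ge3$. With $a$ and $H$ evaluated at $Y$, define
$$G=2\langle a,z\rangle-\|a\|^2,\qquad \Psi=\sup_{r\ge1}\Big\{4\zeta\log r-\tfrac14H(r-1)^2-\tfrac12(1-r^{-2})G\Big\}\ge0 .$$

**Step 1 (Adding mass barely decreases Fisher information).** We claim that, for finitely supported measures $0\le\pi\le\Pi$,
$$J(\Pi)\ge J(\pi)-\mathbb E_\pi\Psi.\tag{5}$$
We may assume $\pi\ne0$. Let $s=s_\pi$, $S=s_\Pi$ and $r=\sqrt{p_\Pi/p_\pi}\ge1$, so that $\nabla\log r=(S-s)/2$. By (3) and integration by parts,
$$\mathbb E_\pi[\zeta\log r]=\int\log r\,\Delta p_\pi=-\tfrac12\mathbb E_\pi\langle S-s,s\rangle .$$
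Since $J(\Pi)=\mathbb E_\pi[r^2\|S\|^2]$, we obtain the identity
$$J(\Pi)-J(\pi)=\mathbb E_\pi[W-4\zeta\log r],\tag{6}$$
where
$$W=r^2\|S\|^2-2\langle S,s\rangle+\|s\|^2=\|rS-s/r\|^2+(1-r^{-2})\|s\|^2.$$

We bound $\mathbb E_\pi W$ from below in two ways. First, $(1-1/r)^2\le1-r^{-2}$ implies $\|rS-s\|^2\le2W$. The function $g=\sqrt{p_\Pi}-\sqrt{p_\pi}$ satisfies $2\nabla g=\sqrt{p_\pi}\,(rS-s)$, so Lemma 10 yields
$$\mathbb E_\pi W\ge\tfrac12\mathbb E_\pi[H(r-1)^2].$$
Second, $\|s\|^2\ge-2\langle a,s\rangle-\|a\|^2=\mathbb E_\pi[G\mid Y]$, and so
$$\mathbb E_\pi W\ge\mathbb E_\pi[(1-r^{-2})G].$$
Inserting the average of these two bounds into (6) proves (5).

**Step 2 (Bounding $\Psi$).** Fix $\theta$ and write $\tau=\tau_\theta$. Consider the event
$$E=\{|\zeta|\le D/(432\tau^2),\ \ |\langle\theta,z\rangle|\le D/8\}.$$
The variable $\langle\theta,z\rangle$ is centred Gaussian with variance at most $\|\theta\|^2\le D\tau^2$. Together with (2), this gives $\Pr(E^c)\le4e^{-cD/\tau^4}$. We always have
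$$G\ge\frac{D-2}{\rho}\big(D+2\zeta+2\langle\theta,z\rangle\big).\tag{7}$$

On $E$, it follows that $G\ge H/2$. Also $\rho\le3D\tau^2$ on $E$, so $H\ge D/(27\tau^2)\ge16\zeta$. For $r\ge1$,
$$\log r\le r-1=(1-1/r)+(r-1)^2/r\le(1-r^{-2})+(r-1)^2 .$$
Hence $\Psi=0$ on $E$.

In general, $4\zeta\log r-H(r-1)^2/4$ can be positive only if $r-1\le16\zeta/H$. Thus
$$\Psi\le4\zeta_+\log(1+16\zeta_+/H)+G_-/2,\qquad\frac{16\zeta_+}{H}\le144\,\frac{\tau^2}{\sqrt D}\cdot\frac{\zeta_+}{\sqrt D}\cdot\frac{\rho}{D\tau^2}.$$
Write $\langle\theta,z\rangle=\|\theta\|\gamma$, where $\gamma$ is centred Gaussian with variance at most one. Since $D\|\theta\|/\rho\le D(\|Y\|+\|z\|)/\rho\le\sqrt D+\|z\|$, inequality (7) gives
$$G_-\le2|\zeta|+2(\sqrt D+\|z\|)|\gamma|.$$
So $G_-/\sqrt D$ also has universally bounded moments. Using $\log(1+xt)\le\log(2+x)+t$, we conclude that $(\mathbb E_\theta\Psi^2)^{1/2}\le C\sqrt D\log(2+\tau^2/\sqrt D)$. By Cauchy–Schwarz,
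$$\mathbb E_\theta\Psi=\mathbb E_\theta[\Psi\mathbf 1_{E^c}]\le C\sqrt D\,\psi_c(\tau^2/\sqrt D)=:q(\theta).$$

**Step 3 (Duality).** Let $\delta$ be the given estimator and $b(\theta)=\min\{D,R(\delta,\theta)+q(\theta)\}$. Given a finitely supported probability measure $\Pi$, let $\pi$ be its restriction to $\{b<D\}$. By (4) and (5),
$$B(\Pi)\le D-J(\pi)+\int q\,d\pi=D(1-|\pi|)+B(\pi)+\int q\,d\pi\le\int b\,d\Pi .$$
Lemma 9 completes the proof. $\square$

### A.3 Proof of Theorem 2

Here $\Lambda=I$. Write $\log_+t=\max\{\log t,0\}$ and
$$\varphi(\alpha,\beta)=\alpha\log(1+\beta/\alpha)+\beta\log(1+\alpha/\beta).$$
This function is symmetric, concave, increasing in each argument and homogeneous of degree one. For $\alpha\le\beta$ its second summand is at most $\alpha$, which gives
$$\varphi(t\alpha,\beta)\le3t\log(e/t)\,\varphi(\alpha,\beta)\qquad(\alpha\le\beta,\ 0<t\le1).\tag{8}$$

**Lemma 11.** *There is $c_0>0$ with the following property. Let $d\ge1/c_0$, $T\ge2$ and $|\log\lambda|\le c_0d$. Then there is a finitely supported measure $\pi$ on $\{\|\theta\|^2\le100Td\}$, with $0<|\pi|\le1$, such that every estimator with $\sup_\theta R(\delta,\theta)\le d+h$ satisfies*
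$$\int R(\delta,\theta)\,d\pi-B(\pi)\ge\frac{c\,d\,\varphi(1,\lambda)}{\sqrt{d(1+\log_+(1/\lambda))}+\log_+\lambda}-\lambda\Big(\frac{2d}T+h\Big).\tag{9}$$

*Proof.* **Step 1 (A random code).** Let $\eta$ be a small constant and $\eta'=\eta\min\{1,\lambda\}$. Let $\ell$ be $C_1$ times the denominator in (9). Choosing $C_1$ large and then $c_0$ small, we ensure
$$4e^{-\ell^2/(8d)}\le\eta',\qquad e^{-\ell}\le\eta\min\{1,1/\lambda\},\qquad1\le\ell\le d/40 .$$
Let $\gamma_v$ be the density of $\mathcal N(0,vI)$ and $q_v=\gamma_{T+v}$. Define
$$i_v(\theta,y)=\log\frac{\gamma_v(y-\theta)}{q_v(y)}=I_v-\frac{\|y-\theta\|^2}{2v}+\frac{\|y\|^2}{2(T+v)},\qquad I_v=\frac d2\log\Big(1+\frac Tv\Big).$$
If $\theta\sim\gamma_T$ and $y\sim\mathcal N(\theta,vI)$, each quadratic term is half a $\chi^2_d$ variable. By (2), $\Pr(|i_v-I_v|>\ell)\le\eta'$.

Put $v_1=1+40\ell/d\le2$. Since $dI_v/dv\le-d/8$ on $[1,2]$, we have $0<I_{v_1}\le I_1-5\ell$. Draw $K=\lceil e^{I_1-3\ell}\rceil\le e^{I_1-2\ell}$ points $\theta_j$ independently from $\gamma_T$, and let $\tilde p_v=K^{-1}\sum_j\gamma_v(\cdot-\theta_j)$.

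**Step 2 (The code is detectable at noise level $1$).** Let $E=\{y:\max_ji_1(\theta_j,y)\ge I_1-\ell\}$. By Markov's inequality and a union bound, $q_1(E)\le Ke^{\ell-I_1}\le e^{-\ell}$. Moreover, $\mathbb E\,\tilde p_1(E^c)\le\eta'$.

**Step 3 (The code is hidden at noise level $v_1$).** We have $\mathbb E\tilde p_{v_1}=q_{v_1}$. Split each summand of $\tilde p_{v_1}$ according to whether $i_{v_1}\le I_{v_1}+\ell$. At each $y$, the part where this holds has variance at most
$$e^{I_{v_1}+\ell}q_{v_1}(y)^2/K\le e^{-\ell}q_{v_1}(y)^2.$$
The other part has expected mass at most $\eta'$. Therefore $\mathbb E\int|\tilde p_{v_1}-q_{v_1}|\le e^{-\ell/2}+2\eta'\le3\sqrt\eta$.

The expected fraction of points with $\|\theta_j\|^2>100Td$ is at most $1/100$. By Markov's inequality, there is a code for which this fraction is at most $4/100$, while $\tilde p_1(E^c)\le4\eta'$ and $\int|\tilde p_{v_1}-q_{v_1}|\le12\sqrt\eta$. Delete these points, let $\pi$ give mass $1/K$ to each remaining point, and put $p_v=\pi*\gamma_v$. For small $\eta$, we have $\int\min\{p_{v_1},q_{v_1}\}\ge1/2$.

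**Step 4 (A large derivative).** Let $F(v)=\int\varphi(p_v,\lambda q_v)$. Monotonicity and homogeneity give $F(v_1)\ge\varphi(1,\lambda)/2$. Jensen's inequality on $E$ and on $E^c$, followed by (8), gives
$$F(1)\le\varphi(1,\eta')+\varphi(4\eta',\lambda)\le\varphi(1,\lambda)/4$$
for a small enough universal $\eta$. So $2F'(v)\ge d\,\varphi(1,\lambda)/(80\ell)$ for some $v\in[1,v_1]$.

The function $F$ is the sum of the entropies of $p_v$ and $\lambda q_v$, minus the entropy of their sum. By de Bruijn's identity, $\frac d{dv}\int-f_v\log f_v=\frac12\int\|\nabla f_v\|^2/f_v$ for each of these three functions. Now shrink space by the factor $\sqrt v$, which restores unit noise, and keep the name $\pi$. This multiplies Fisher informations by $v\ge1$ and keeps the support in the required ball. With $\nu=\mathcal N(0,(T/v)I)$, we obtain
$$J(\pi)+\lambda J(\nu)-J(\pi+\lambda\nu)\ge\frac{d\,\varphi(1,\lambda)}{80\ell},\qquad J(\nu)\le\frac{2d}T .$$
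Finally, $\int R(\delta,\theta)\,d\pi+\lambda(d+h)\ge B(\pi+\lambda\nu)$. By (4), the left side of (9) is thus at least $J(\pi)-J(\pi+\lambda\nu)-\lambda h$. $\square$

To prove Theorem 2, set $h=0$, $T=\tau^2/200$ and $x=\tau^2/\sqrt d$. For large $\tau$, the support of $\pi$ lies in $\{\tau_\theta\le\tau\}$. The subtracted term in (9) equals $400\lambda\sqrt d/x$. Let $x_0$ be a large constant.

- If $x\ge x_0$, take $\lambda=\min\{\sqrt x,e^{\sqrt d}\}$. Then (9) is at least $c\sqrt d\log\lambda-400\sqrt{d/x}\ge c'\min\{d,\sqrt d\log x\}$.
- If $x<x_0$, take $\lambda=e^{-t}$ with $t=1+C/x^2$. This is admissible for large $d$ and $\tau$, since $1/x^2=d/\tau^4$. As $\varphi(1,\lambda)\ge\lambda t$, (9) is at least $\lambda\sqrt d\,(c\sqrt t-400/x)\ge c'\sqrt d\,e^{-C/x^2}$ when $C$ is large.

In both cases, $\mathcal T=\pi/|\pi|$ has the claimed property, because $|\pi|\le1$. $\square$

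### A.4 Proof of Proposition 3

Rescale the kernel in the definition of $U$ to be the fundamental solution $\Gamma$ of $-\Delta$. This leaves $A^\circ$ unchanged. With $g=\Gamma*(\Delta u)_+$, we have $U=u+g$ and $\Delta U\le0$.

The functions $(\Delta u)_\pm$ are Lipschitz and have Gaussian decay. So $U$ and $g$ are $C^2$, they are $O(|y|^{2-d})$, and their gradients are $O(|y|^{1-d})$. At infinity, $U$ is also bounded below by a positive multiple of $|y|^{2-d}$. This justifies the following integrations by parts.

Stein's identity gives $R(A^\circ,\theta)=D+4\mathbb E_\theta[\Delta U/U]\le D$. Since $u^2/U\ge u-g$ and $J(P)=4\int\|\nabla u\|^2$,
$$\int R(A^\circ,\theta)\,dP\le D+4\int(u-g)\Delta(u+g)=B(P)+4\int\|\nabla g\|^2 .$$
Next, $\int\|\nabla g\|^2=\int g(\Delta u)_+$. Cauchy–Schwarz and Lemma 10 then yield
$$4\int\|\nabla g\|^2\le\int(4\Delta u)_+^2/H.$$
By (3), $4\Delta u/u=2\mathbb E_P[\zeta\mid Y]-\|s_P\|^2\le\mathbb E_P[2\zeta-G\mid Y]$. By Jensen's inequality, the excess risk is therefore at most $\mathbb E_P[(2\zeta-G)_+^2/H]$. For fixed $\theta$, the integrand vanishes on the event $E$ of A.2 and has $L^2$ norm at most $C\tau_\theta^2$. Cauchy–Schwarz concludes the proof. $\square$

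### A.5 Proofs of Proposition 5 and Theorem 7

For a finite decomposition $\Pi=\sum_k\pi_k$ into nonzero finitely supported measures, (3) and (4) give
$$B(\Pi)-\sum_kB(\pi_k)=\sum_k\mathbb E_{\pi_k}\Big[\zeta\log\frac{p_\Pi}{p_{\pi_k}}(Y)\Big].\tag{10}$$
Put $\chi(\beta)=\zeta_+\log_+(\zeta_+/\beta)$. Maximizing over $t$ shows that
$$\zeta\log(1+t)\le\beta t+\chi(\beta)\qquad(t\ge0,\ \beta>0).\tag{11}$$

**Proposition 5.** Apply (11) to the $k$-th term of (10) with $\beta=\mathcal P(k)\sqrt D$. For a probability measure $\Pi$, the sum is at most
$$\sqrt D+\sum_k|\pi_k|\,\mathbb E\chi(\mathcal P(k)\sqrt D)\le\sum_k|\pi_k|\,C\sqrt D\log\frac e{\mathcal P(k)} .$$
Form $\pi_k$ by assigning each atom of $\Pi$ to an index that comes arbitrarily close to the infimum in the statement. Since $B(\pi_k)\le\int R(A_k,\theta)\,d\pi_k$, Lemma 9 applies. $\square$

**Theorem 7.** For a small constant $c_1$, define
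$$\omega(y)=c_1\varepsilon\,(D/\rho(y))^{\kappa/2}\le1,\qquad\alpha=\sqrt D\,\omega,\qquad\beta=16\sqrt D\log(e/\omega).$$
Let $\Pi=\mu+\pi$. In (10), apply (11) with $\alpha(Y)$ to the term of $\pi$, and with $\beta(Y)$ to the term of $\mu$. This gives
$$B(\Pi)\le B(\mu)+B(\pi)+\mathbb E_\mu[\alpha+\chi(\beta)]+\mathbb E_\pi[\beta+\chi(\alpha)].\tag{12}$$

Write $\bar\zeta=\zeta/\sqrt D$. Then
$$\chi(\beta)\le(\zeta^2/\beta)\mathbf 1\{\zeta\ge\beta\}\le\sqrt D\,\omega\,\bar\zeta^2e^{\bar\zeta/16}.$$
From $D\tau_\theta^2\le2\rho(Y)(1+\|z\|^2/D)$, we get $\omega(Y)\le2c_1\varepsilon\tau_\theta^{-\kappa}(1+\|z\|^2/D)$. For small $c_1$, the moment bounds of A.1 yield
$$\mathbb E_\theta[\alpha+\chi(\beta)]\le\varepsilon\sqrt D\,\tau_\theta^{-\kappa}.$$
Further, $\chi(\alpha)\le\zeta_+(\bar\zeta_++\log(1/\omega))$ and $\log(1/\omega)\le\log(\tau_\theta^\kappa/(c_1\varepsilon))+\rho/(D\tau_\theta^2)$. Hence
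$$\mathbb E_\theta[\beta+\chi(\alpha)]\le C\sqrt D\log(2\tau_\theta^\kappa/\varepsilon).$$
Now let $\mu$ be the restriction of $\Pi$ to the tasks where the first bound of the theorem is the smaller one. Then (12) verifies the condition of Lemma 9.

For the converse, apply Lemma 11 with $h=\varepsilon\sqrt d$, $\lambda=\min\{\varepsilon^{-1/2},e^{\sqrt d}\}$ and $T$ sufficiently large. Take $A$ to be the posterior mean under $\pi$. $\square$

### A.6 Proofs of Corollaries 4, 6 and 8

**Reduction to one problem.** Stack the observations $Y_0,\dots,Y_n$ of the target task and the training tasks into a vector $\mathbf Y$ with mean $\boldsymbol\theta$. With the block-diagonal loss matrix, this is a canonical problem of effective dimension $N$. Its signal level $\bar\tau^2$ is the average of the tasks' signal levels.

A meta-learner $M$ defines a stacked estimator $\delta$, whose $i$-th block treats task $i$ as the target and the others as training tasks. For i.i.d. tasks,
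$$\mathcal L(M,\mathcal T)=(\mathcal E_0/N)\,\mathbb E R(\delta,\boldsymbol\theta).$$
Conversely, a stacked estimator defines a meta-learner that satisfies the same equation: insert the target dataset at a uniformly random position and return the corresponding block. Risk bounds for the stacked problem therefore become bounds on the transfer error by taking expectations.

If the tasks have different, random designs, the same argument applies conditionally on the designs. In that case $N=\sum_i\operatorname{tr}(\Sigma V_i)/\max_i\lambda_{\max}(\Sigma V_i)$, and the price terms are averaged over the designs.

**Corollary 4.** Apply Theorem 1 to the stacked problem. The first claim follows from $\psi_c(x)\le Cx$ and $\mathbb E\bar\tau^2=\tau_{\mathcal T}^2$. The second follows from the monotonicity of $\psi_c$. $\square$

**Corollary 6.** Apply Proposition 5 to the stacked estimators that use $A_k$ in every block, and then apply Corollary 4. For the last claim, let $(A_k)$ be a countable, uniformly dense subset of the compactly supported continuous maps of $Y$, and let $\mathcal P(k)=2^{-k}$. This family is dense in $L^2(p_{\mathcal T};\mathbb R^d)$. That space contains the posterior mean when $\tau_{\mathcal T}<\infty$, so $\inf_k\mathcal L(A_k,\mathcal T)=\mathcal L^*(\mathcal T)$. $\square$

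**Corollary 8.** Here $N=(n+1)d$. Let $\delta_{\rm JS}$ apply $A_{\rm JS}$ to each block. In the spirit of Efron and Morris (1973), we add a pooled shrinkage term:
$$\delta_0=\delta_{\rm JS}-2n\,\mathbf Y/\|\mathbf Y\|^2.$$
By Stein's identity and Jensen's inequality,
$$R(\delta_0,\boldsymbol\theta)-R(\delta_{\rm JS},\boldsymbol\theta)=\mathbb E\,\frac{4n^2+4n(n+1)(d-2)-4n(N-2)}{\|\mathbf Y\|^2}=-\mathbb E\frac{4n^2}{\|\mathbf Y\|^2}\le-\frac{4n^2}{N\bar\tau^2}.$$
Apply Theorem 7 with baseline $\delta_0$, $\kappa=2$ and $\varepsilon=d^{-3/2}$. Since $(n+1)^{3/2}\le4n^2$, the allowance $\varepsilon\sqrt N/\bar\tau^2$ is at most the gain just computed. The resulting estimator thus never loses to $\delta_{\rm JS}$.

Its risk exceeds that of the stacked estimator of $M$ by at most $C\sqrt N\log(2d\bar\tau^2)$. Taking expectations and using the concavity of the logarithm concludes the proof. $\square$
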